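# Sublinear Optimization in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarkson, Hazan and Woodruff showed that a classifier of nearly maximum Euclidean margin can be trained without reading most of the data. We determine when this is possible in other norms. For every norm on $\mathbb R^d$, given enough examples, the number of entries per example needed for training is essentially the number needed to predict one label with a classifier that is already known. For norms that ignore the signs of the coordinates, training with polylogarithmically many reads per row and column is possible exactly when the class is learnable from polylogarithmically many examples. For every symmetric norm we give an explicit formula for the cost, with matching bounds up to polylogarithmic factors in cost and accuracy. We also give a single sublinear-time Las Vegas algorithm that competes with all sign-invariant norms at once, without being told the norm. Its classifier is linear in clipped features, and we prove that no such algorithm can return a hyperplane.

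## 1 Introduction

The margin of a linear classifier depends on the choice of a norm. The Euclidean norm leads to the perceptron and the support vector machine, and the $\ell_1$ norm leads to boosting and zero-sum games. Group norms, top-$m$ norms and many others express prior knowledge about the features.

Clarkson, Hazan and Woodruff [CHW12] found that the Euclidean margin of $n$ examples in $d$ dimensions can be maximized to within $\varepsilon$ in time $\tilde O((n+d)/\varepsilon^2)$, although the input has $nd$ entries. Their method applies whenever there is a low-regret learner and a fast unbiased estimator of bounded variance for inner products. They suggested that this covers a very broad range of convex bodies. Such estimators need not exist, however, even for $\ell_3$. We ask which norms allow training without reading the data, and at what cost.

Our general answer is that *training costs one prediction per example*. Let $R(\varepsilon)$ be the number of features needed to label one example of margin $\varepsilon$ when the classifier is known. For every norm, training requires $\Omega(nR)$ reads. We also show how to organize the whole search for a classifier so that it costs little more than this.

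We then express the cost geometrically. For *absolute* norms, which depend only on the magnitudes of the coordinates, it is governed by the number of large disjoint pieces into which a unit vector can be cut. The same number governs sample complexity, so sublinear training and learnability coincide for these norms. For *symmetric* norms, which are also invariant under permutations, the cost is determined by the norms of the $d$ vectors $(1,\dots,1,0,\dots,0)$.

| Norm | Output | Upper bound | Lower bound |
|---|---|---|---|
| any | hyperplane | $\tilde O(nR^*(\tilde\varepsilon)+d^2/\varepsilon^2)$ reads, §4 | $\Omega(nR(2\varepsilon))$ |
| any | majority vote | $\tilde O(nR(\varepsilon/4)+d^2)$ reads, §4.2 | $\Omega(nR(\varepsilon))$ |
| absolute | hyperplane | $\tilde O((n+d)\kappa(c\varepsilon))$ reads, §2.2 | $\Omega(nD(2\varepsilon))$ |
| symmetric | hyperplane | $\tilde O((n+d/\varepsilon^2)\Phi(\tilde\varepsilon))$ reads, §4.1 | $\Omega(n\Phi(2\varepsilon))$ |
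| symmetric | hyperplane | $\tilde O((n+d)\kappa(\tilde\varepsilon))$ time, §2.3 | |
| absolute, unknown | clipped linear | $\tilde O((n+d)\kappa(c\sigma))$ time, §3 | |
| absolute, unknown | hyperplane | | $\Omega(nd)$ |

*Figure 1: Results. The parameters are defined below, and the lower bounds are proved in §5. Those for hyperplanes in a known norm assume $n\ge Cd$. The one for majority votes assumes $n\ge Cd^2$.*

Here $c$ and $C$ are universal positive constants, $\tilde O$ hides a factor $\operatorname{polylog}(nd/\varepsilon)$, and $\tilde\varepsilon$ stands for $\varepsilon/\operatorname{polylog}(nd/\varepsilon)$. Nothing hidden depends on the norm. Bounds on reads leave computation unrestricted. Time bounds count unit-cost arithmetic, including exponentials.

**Formal Description: Classification.** Let $\mathbb B$ be the unit ball of a norm on $\mathbb R^d$, and let $\mathbb B^*$ be the dual ball, whose elements we write as row vectors. The input is an $n\times d$ matrix, $n\ge2$, whose rows $A_i\in\mathbb B^*$ are the examples multiplied by their labels. Its margin is
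$$\sigma=\max_{x\in\mathbb B}\min_i A_ix .$$
An *$\varepsilon$-solution* consists of $x\in\mathbb B$ and a number $\hat\sigma$ with
$$\min_i A_ix\ \ge\ \hat\sigma\ \ge\ \sigma-\varepsilon .$$
Let $Q(n,\varepsilon)$ be the least worst-case number of entries read by a randomized algorithm that finds an $\varepsilon$-solution with probability $2/3$.

**Formal Description: Prediction.** A predictor knows $x\in\mathbb B$. It reads entries of an unknown $a\in\mathbb B^*$ with $|ax|\ge\varepsilon$, and must output the sign of $ax$ with probability $2/3$. It may be adaptive and nonlinear. Let $R(\varepsilon)$ be the number of reads needed for the worst $x$, with $R(\varepsilon)=0$ for $\varepsilon>1$. Put
$$R^*(\varepsilon)=\max_{m\in\mathbb N}\ mR(m\varepsilon).$$
Then $R(\varepsilon)\le R^*(\varepsilon)\le R(\varepsilon)/\varepsilon$. Moreover $R^*=O(R)$ whenever the cost of prediction grows at least linearly with the inverse accuracy.

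To avoid questions of measurability, we define $Q$ and $R$ as suprema over finite sets of possible rows, known to the algorithm. Thus inputs have finite but arbitrary precision. An algorithm run outside its promise is stopped when its budget of reads is spent.

**Formal Description: Norms.** A *norming functional* of $x$ is a $u\in\mathbb B^*$ with $ux=\|x\|$. Write $x_S$ for $x$ with its coordinates outside $S$ set to zero.

For an absolute norm and $0<\tau\le1$, let $D(\tau)$ be the largest $m$ such that some $x\in\mathbb B$ has $\|x_S\|\ge\tau$ for $m$ disjoint sets $S$. Put
$$\kappa(\varepsilon)=\sup_{\varepsilon\le\tau\le1}D(\tau)\,\tau^2/\varepsilon^2 .$$
Thus $\max\{D(\varepsilon),\varepsilon^{-2}\}\le\kappa(\varepsilon)\le D(\varepsilon)/\varepsilon^2$. For $\ell_p$ we have $D(\tau)\le\tau^{-p}$, so $\kappa(\varepsilon)\le\varepsilon^{-\max(2,p)}$. For a sum of Euclidean norms of possibly overlapping groups of features, Minkowski's inequality gives $D(\tau)\le\tau^{-2}$.

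For a symmetric norm, let $\varphi(s)$ be the norm of a vector with $s$ ones and $d-s$ zeros. Put
$$\Phi(\varepsilon)=\max_{\substack{1\le r\le s\le d\\ \varphi(r)\ge\varepsilon\varphi(s)}}\ \min\left\{s,\ \frac sr\Big(\frac{\varphi(r)}{\varepsilon\varphi(s)}\Big)^2\right\}.$$
Up to constants, and capped at $d$, this equals:

- $\varepsilon^{-\max(2,p)}$ for $\ell_p$;
- $m/\varepsilon+\varepsilon^{-2}$ for the norm $\max\{\|x\|_\infty,\|x\|_1/m\}$;
- $d/(m\varepsilon^2)$ for the sum of the $m$ largest magnitudes.

### 1.1 Related work

The closest work is [CHW12], together with the algorithm of Grigoriadis and Khachiyan for zero-sum games [GK95]. Algorithm 1 keeps their structure of one sampled row and one sampled column per round. Li, Wang, Chakrabarti and Wu [LWCW21] extended the bound $\tilde O((n+d)/\varepsilon^2)$ to $\ell_p$ for $1<p\le2$. There are also sublinear algorithms for soft-margin SVM [HKS11] and semidefinite programs [GH16]. Later work improves the dependence on $\varepsilon$ for $\ell_1$ and $\ell_2$ when the whole matrix may be used [CJST19, CJJS24, KOS26]. We know of no earlier characterization of the cost of training for a general class of norms.

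Andoni, Błasiok and Filtser [ABF23] studied the communication needed to estimate one inner product in a symmetric norm. They identified copies of $\ell_\infty^m$ as the obstruction to one-way protocols, and $D$ is a quantitative form of that obstruction. Our construction of sampling distributions is a finite version of the arguments behind control measures [KR83] and Maurey–Nikishin factorization [Mau74]. For online and statistical learning in general norms, with examples read in full, see [SST11, ALMW26].

Several of our tools are borrowed. The handling of the norm constraint is Mhammedi's gauge reduction [Mha22]. Section 3 combines the exponential loss of boosting [SS99] with the product potential of [GK95, KY14]. In §4, estimating inner products at several time scales and correcting by rejection sampling follows [CJJS24], where it is done for $\ell_1$ and $\ell_2$. The reweighting in §4.2 follows [Cla95, DPSV12].

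Our general lower bound resembles the composition theorem for AND [GJPW18], which would bound the cost of checking a *given* classifier. The additional difficulty is that a training algorithm chooses its classifier after seeing part of the data.

## 2 Absolute Norms and the Perceptron

Let $\operatorname{clip}(z,V)$ be the point of $[-V,V]$ nearest to $z$, and let $H(z)=\min\{z^2,|z|\}$. For $1/4\le V\le1$,
$$|z-\operatorname{clip}(z,V)|\le H(z),\qquad \operatorname{clip}(z,V)^2\le H(z).\tag{1}$$

A *probe* is a pair $f=(j,w)$, acting on examples by $f(a)=w\,a(j)$. The *null probe* has $w=0$. Given $\eta>0$, a distribution $\mu$ on probes represents the vector $y(\mu)$ defined by
$$a\,y(\mu)=\eta^{-1}\,\mathbf E_{f\sim\mu}f(a).$$
So $\mu$ specifies both a classifier and a way of sampling it. We will optimize over $\mu$.

**Definition 2.1.** An *$\varepsilon$-lift* consists of $\eta>0$, a finite list $\mathcal F$ of probes, and a closed convex set $\mathcal C$ of distributions on $\mathcal F$, such that:

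- **(L1)** every $x\in\mathbb B$ has $\|x-y(\mu)\|\le\varepsilon$ for some $\mu\in\mathcal C$;
- **(L2)** $\mathbf E_{f\sim\mu}H(f(a))\le\eta\varepsilon$ for all $\mu\in\mathcal C$ and $a\in\mathbb B^*$.

Its *cost* is $1/(\eta\varepsilon)$.

Condition (L2) replaces bounded variance. It charges large values only linearly.

### 2.1 The Lifted Perceptron

For a nonnegative vector $\nu$, let $\Pi(\nu)$ minimize $\mathrm{KL}(\mu\,\|\,\nu/\|\nu\|_1)$ over $\mu\in\mathcal C$. In the weight updates, products and exponentials are taken entrywise.

> **Algorithm 1: Lifted Perceptron**
>
> 1. Let $T\gets\lceil\ln(2n|\mathcal F|)/(\eta\varepsilon)\rceil$ and $\mu_1\gets\Pi(\mathbf 1)$. Let $p_1$ be uniform on $[n]$. Repeat lines 2–7 for $t=1,\dots,T$.
> 2. $y_t\gets y(\mu_t)$, $\ \rho_t\gets\max\{1,\|y_t\|\}$, $\ x_t\gets y_t/\rho_t$.
> 3. Draw $i_t\sim p_t$ and read $a_t\gets A_{i_t}$.
> 4. If $\rho_t>1$ and $a_tx_t>0$, let $b_t\gets(a_t-(a_tx_t)u_t)/2$, where $u_t$ is a norming functional of $x_t$. Otherwise let $b_t\gets a_t/2$.
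> 5. $z_t(f)\gets\operatorname{clip}(f(b_t),1)$ for $f\in\mathcal F$, and $\mu_{t+1}\gets\Pi(\mu_te^{z_t})$.
> 6. Draw $f_t\sim\mu_t$ and read its column. Let $v_t(i)\gets\operatorname{clip}(f_t(A_i)/\rho_t,1)$ for $i\in[n]$.
> 7. Let $p_{t+1}$ be proportional to $p_te^{-v_t}$.
> 8. Return $\bar x=\frac1T\sum_tx_t$ and $\hat\sigma=\frac1{\eta T}\min_i\sum_tv_t(i)-24\varepsilon$.

Each round reads one row and one column. With a lift of cost $k$, the algorithm therefore reads $O((n+d)\lceil k\ln(2n|\mathcal F|)\rceil)$ entries.

The analysis rests on the following lemma, which we prove after the theorem.

**Lemma 2.2 (Lifted regret).** Let $T\ge\ln|\mathcal F|/(\eta\varepsilon)$. For every sequence $a_1,\dots,a_T\in\mathbb B^*$, the vectors $x_t$ produced by lines 2, 4 and 5 satisfy
$$\sum_ta_t(x-x_t)\le10\varepsilon T\qquad\text{for all }x\in\mathbb B .$$

**Theorem 2.3.** Algorithm 1 returns a $150\varepsilon$-solution with probability at least $2/3$.

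*Proof.* Put $\Lambda=T\eta\varepsilon\ge\ln2n$, and let $\mathbf E_t$ condition on the rounds before $t$. Since $A_i/\rho_t\in\mathbb B^*$, (1) and (L2) give
$$|\mathbf E_tv_t(i)-\eta A_ix_t|\le\eta\varepsilon,\qquad \mathbf E_tv_t(i)^2\le\eta\varepsilon .\tag{2}$$
Let $W=\max_i|\sum_tv_t(i)-\eta TA_i\bar x|$. By (2) and Lemma A.2,
$$\mathbf EW\le\Lambda+2\ln2n+\Lambda/2\le4\Lambda .$$

Apply Lemma A.1 to the distributions $p_t$. Then use (2), the identity $\mathbf E_ta_t=p_t^\top A$, and Lemma 2.2 with an optimal $x$:
$$\mathbf E\min_i\sum_tv_t(i)\ \ge\ \mathbf E\sum_tp_t^\top v_t-2\Lambda\ \ge\ \eta\,\mathbf E\sum_ta_tx_t-3\Lambda\ \ge\ \eta T\sigma-13\Lambda .$$
So the nonnegative quantity $\sigma-\min_iA_i\bar x$ has expectation at most $17\varepsilon$. By Markov's inequality, with probability $2/3$ it is at most $102\varepsilon$ and also $W\le24\Lambda$. In that case $0\le\min_iA_i\bar x-\hat\sigma\le48\varepsilon$. ∎

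*Proof of Lemma 2.2.* Clearly $b_t\in\mathbb B^*$. We claim that for $x\in\mathbb B$,
$$a_t(x-x_t)\le2b_t(x-y_t).\tag{3}$$
In the first case of line 4, $b_ty_t=0$, and $u_tx\le1$ gives $2b_tx\ge a_tx-a_tx_t$. In the second case, $a_ty_t\le a_tx_t$. This proves (3).

Take $\mu\in\mathcal C$ for $x$ as in (L1). By (1), (L2) and Lemma A.1,
$$\eta\sum_tb_t(y(\mu)-y_t)\le\sum_t(\mu-\mu_t)^\top z_t+2T\eta\varepsilon\le\ln|\mathcal F|+3T\eta\varepsilon\le4T\eta\varepsilon .$$
Since $b_t(x-y(\mu))\le\varepsilon$, the lemma follows from (3). ∎

### 2.2 Lifts for Absolute Norms

For an absolute norm and $a\in\mathbb B^*$,
$$\sum_{j\in S}|a(j)x(j)|\le\|x_S\|.\tag{4}$$
Equality holds for a norming functional of $x_S$, which may be taken to be supported on $S$. We write $\mathbf e_j$ for the standard basis vectors.

**Lemma 2.4.** For every $x\in\mathbb B$ and $0<\tau\le1$, there is a distribution $\pi_\tau$ on $[d]$ such that $\pi_\tau(S)\ge1/(16D(\tau))$ whenever $\|x_S\|\ge2\tau$.

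*Proof.* Suppose not. By the minimax theorem there is a random set $S$, always satisfying $\|x_S\|\ge2\tau$, that contains each coordinate with probability at most $1/(16D(\tau))$. Draw $4D(\tau)$ independent copies, and delete from each the coordinates it shares with another.

Condition on one copy $S$, and let $a$ be a norming functional of $x_S$. Each coordinate of $S$ is deleted with probability at most $1/4$. So with probability at least $1/2$, at least half of $\sum_{j\in S}|a(j)x(j)|$ survives. By (4), the surviving part of $x_S$ then has norm at least $\tau$. Some outcome therefore gives $2D(\tau)$ disjoint pieces of norm at least $\tau$, a contradiction. ∎

**Lemma 2.5.** For $0<\varepsilon\le1$, every absolute norm has an $\varepsilon$-lift of cost $O(\kappa(\varepsilon/8)\log^2(2/\varepsilon))$. Its probes are the null probe and the $O(d\log(2d/\varepsilon))$ pairs $(j,w)$ in which $w$ is a signed power of two and
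$$\eta\varepsilon/d\le|w|\,\|\mathbf e_j\|\le4\eta d .$$

*Proof.* Put $\delta=\varepsilon/4$, and let $L$ be the number of scales $\tau\in\{\delta/2,\delta,2\delta,\dots\}$ with $\tau\le1$. Set
$$V=128L\,\kappa(\delta/2)\,\delta^2,\qquad \theta=\frac{\delta}{V\ln(e/\delta)},\qquad \eta=\theta/2 .$$
Let $\mathcal C$ consist of all distributions on the stated probes that satisfy (L2). This set is closed and convex, and the cost is as claimed. It remains to prove (L1).

Fix $x\in\mathbb B$. Set to zero each coordinate with $|x(j)|\,\|\mathbf e_j\|<\varepsilon/d$. This moves $x$ by at most $\varepsilon$ and keeps it in $\mathbb B$. Let $\pi$ give weight $1/2$ to the uniform distribution and weight $1/(2L)$ to each $\pi_\tau$. If $\|x_S\|\ge\delta$, choose the scale with $2\tau\le\|x_S\|<4\tau$. Then
$$\pi(S)\ge\frac1{32LD(\tau)}\ge\frac{\tau^2}{8L\kappa(\delta/2)\delta^2}\ge\frac{\|x_S\|^2}V.\tag{5}$$

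Given $a\in\mathbb B^*$, let $Y=a(j)x(j)/\pi(j)$ with $j\sim\pi$, and let
$$G(\lambda)=\mathbf E\big[|Y|\,\mathbf 1\{|Y|>\lambda\}\big].$$
Let $S$ be the set of coordinates on which $|Y|>\lambda$. By (4),
$$\lambda\pi(S)\le G(\lambda)\le\|x_S\|\le1 .$$
If $G(\lambda)\ge\delta$, then (5) gives $G(\lambda)^2\le V\pi(S)\le VG(\lambda)/\lambda$. Hence $G(\lambda)\le\max\{\delta,\min(1,V/\lambda)\}$ for all $\lambda>0$, and
$$\mathbf EH(\theta Y)=\theta^2\int_0^{1/\theta}G(\lambda)\,d\lambda\le\theta\delta+\theta^2V\ln(e/\delta)=\eta\varepsilon.\tag{6}$$

For $j$ in the support of $x$, round $\theta x(j)/\pi(j)$ toward zero to a signed power of two $w_j$. Since $1/(2d)\le\pi(j)\le1$, the pair $(j,w_j)$ is one of our probes. Give it mass $\eta x(j)/w_j\le\pi(j)$, and give the remaining mass to the null probe. The resulting $\mu$ has $y(\mu)=x$. It satisfies (L2) by (6), because $H(z)$ increases with $|z|$. ∎

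Combining this with Theorem 2.3 gives the following.

**Theorem 2.6.** For every absolute norm, an $\varepsilon$-solution can be found with probability $2/3$ by reading $\tilde O(\kappa(c\varepsilon))$ rows and columns. In particular,
$$Q(n,\varepsilon)=\tilde O\big((n+d)\,\kappa(c\varepsilon)\big).$$

### 2.3 Fast Lifts for Symmetric Norms

For symmetric norms there is a lift whose projection step is a sort. We use the elementary facts in Lemma A.4.

Let $h=1+\lfloor\log_2d\rfloor$, so that $\sum_{r\le d}1/r\le h$. Rank the coordinates of a vector by decreasing magnitude. For $s=1,2,4,\dots,2^{h-1}$, its *class $s$* consists of the coordinates with rank in $[s,2s)$.

**Theorem 2.7.** For every symmetric norm, an $\varepsilon$-solution can be found with probability $2/3$ in time $\tilde O((n+d)\,\kappa(c\varepsilon/h))$, using $\tilde O(\kappa(c\varepsilon/h))$ evaluations of a norming functional.

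*Proof.* Put $\delta=\varepsilon/(4h)$, $K=\kappa(\delta)$ and $\eta=1/(hK\varepsilon)$. The probes are the null probe and, for each class $s$ and each $j$, the two probes $(j,\pm w_s)$ with $w_s=\eta hs/\varphi(s)$. Let $\mathcal C$ consist of the distributions giving mass at most $1/(hs)$ to each probe of class $s$. We show that this is an $\varepsilon$-lift. Its cost is $hK$.

If $x\in\mathbb B$ and $j$ is in its class $s$, then $|x(j)|\le1/\varphi(s)$. Give the probe of the matching sign mass $\eta|x(j)|/w_s\le1/(hs)$. Each class uses mass at most $1/h$, and the rest goes to the null probe. This proves (L1).

For (L2), we may assume $a(1)\ge\dots\ge a(d)\ge0$, so that $a(r)\le\varphi(r)/r$. The probes of class $s$ contribute at most
$$H(w_sa(s))+\frac2{hs}\sum_{r\le s}H(w_sa(r)).$$
The first term is at most $\eta^2h^2\le\eta^2h^2K\delta^2$. We split the sum into two parts.

- The entries with $\varphi(r)<\delta\varphi(s)$ add up to at most $\delta\varphi(s)$. Using $H(z)\le|z|$, they contribute at most $2\eta\delta$.
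- For any other $r$, put $\tau=\varphi(r)/\varphi(s)\ge\delta$. A constant vector on $s$ coordinates shows that $D(\tau)\ge\lfloor s/r\rfloor$, so $(s/r)\tau^2\le2K\delta^2$. Using $H(z)\le z^2$, entry $r$ contributes at most $4\eta^2hK\delta^2/r$.

The total over all classes is at most $2h\eta\delta+5\eta^2h^3K\delta^2\le\eta\varepsilon$, which proves (L2).

The projection has the form $\Pi(\nu)(f)=\min\{\mathrm{cap}(f),\lambda\nu(f)\}$, and $\lambda$ is found by sorting the ratios $\nu(f)/\mathrm{cap}(f)$. A round of Algorithm 1 thus takes $\tilde O(n+d)$ time and one norming functional, which also gives $\|y_t\|$. Apply Theorem 2.3 with $\varepsilon/150$ in place of $\varepsilon$. ∎

### 2.4 Implications for Learnability

Let $\operatorname{fat}(\varepsilon)$ be the largest number of points of $\mathbb B^*$ on which every labeling is realized with margin $\varepsilon$ by some $x\in\mathbb B$. This fat-shattering dimension is the standard measure of the number of examples needed to learn with margin $\varepsilon$.

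**Corollary 2.8.** For a sequence of absolute norms, one in each dimension $d$, the following are equivalent.

1. For every fixed $\varepsilon>0$, $\ Q(n,\varepsilon)\le(n+d)\operatorname{polylog}(nd)$.
2. For every fixed $\varepsilon>0$, $\ \operatorname{fat}(\varepsilon)\le\operatorname{polylog}d$.
3. For every fixed $\varepsilon>0$, $\ D(\varepsilon)\le\operatorname{polylog}d$.

*Proof.* Theorem 2.6 shows that 3 implies 1. Corollary 5.2 and Lemma 5.3, with $n=\Theta(d)$, give the converse.

Take $D(\varepsilon)$ disjoint pieces of a vector $x\in\mathbb B$, each of norm at least $\varepsilon$, and a norming functional supported on each piece. Changing the signs of the pieces realizes every labeling. Hence $D(\varepsilon)\le\operatorname{fat}(\varepsilon)$.

Conversely, take the lift of Lemma 2.5 and suppose that $T\ge\ln|\mathcal F|/(\eta\varepsilon)$ points are shattered with margin $11\varepsilon$. Present them to the learner of Lemma 2.2, choosing each sign so that $a_tx_t\le0$. The regret is at least $11\varepsilon T$, which is impossible. Hence $\operatorname{fat}(11\varepsilon)=\tilde O(D(\varepsilon/8)/\varepsilon^2)$. ∎

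The equivalence of 1 and 2 fails for norms that are not absolute; see §5.2.

## 3 A Las Vegas Algorithm That Ignores the Norm

The norm entered Algorithm 1 through the constraints on $\mu_t$ and the scaling of $y_t$. If the classifier may clip its features, both can be dropped. The next algorithm receives only $A$ and a crude range parameter $U\ge\max\{n,d\}$.

> **Algorithm 2: Norm-Free Perceptron**
>
> 1. Let $\mathcal F$ consist of the null probe and all $(j,\pm2^l)$ with $l$ an integer and $|l|\le C\log U$. Write $\bar f(a)=\operatorname{clip}(f(a),1/4)$. Start with all weights $p(i)$ and $\mu(f)$ equal to $1$.
> 2. In round $t$, independently draw $i_t$ in proportion to $p$ and $f_t$ in proportion to $\mu$. Read that row and that column.
> 3. Multiply each $p(i)$ by $e^{-\bar f_t(A_i)}$, and each $\mu(f)$ by $2-e^{-\bar f(A_{i_t})}$.
> 4. If all $p(i)<1$, return $g=\bar f_1+\dots+\bar f_t$. Otherwise start another round.

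The function $g$ is odd, so $g(A_i)>0$ means that it labels the original example correctly.

**Theorem 3.1.** Each round of Algorithm 2 takes $O(n+d\log U)$ time, and its output always satisfies $g(A_i)>0$ for all $i$.

Consider any absolute norm with $1/U\le\|\mathbf e_j\|\le U$ for all $j$, for which the rows lie in $\mathbb B^*$ and the margin is $\sigma\ge1/U$. Then the expected number of rounds is $O(\kappa(\sigma/48)\log^3U)$.

*Proof.* The time bound is immediate, and the output is correct because $p(i)=e^{-g(A_i)}$. To bound the number of rounds, let the process run forever.

Put $\psi(i,f)=1-e^{-\bar f(A_i)}$, and let $m$ be its mean under the current sampling distributions. In one round, $\|p\|_1$ and $\|\mu\|_1$ are multiplied by independent factors with means $1-m$ and $1+m$. So at all times
$$\mathbf E\big[\|p\|_1\|\mu\|_1\big]\le n|\mathcal F| .$$

Take the lift of Lemma 2.5 with $\varepsilon=\sigma/6$. Its rate $\eta$ lies between $U^{-O(1)}$ and $1$, so its probes belong to $\mathcal F$ if $C$ is large enough. Let $\mu^*$ represent an optimal classifier as in (L1).

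Taylor's theorem gives $\ln(2-e^{-z})\ge z-3z^2$ for $|z|\le1/4$. By (1) and (L2), every row therefore satisfies
$$\mathbf E_{f\sim\mu^*}\ln\big(2-e^{-\bar f(A_i)}\big)\ge\eta A_iy(\mu^*)-4\eta\varepsilon\ge\eta\varepsilon .$$
Summing over rounds, some probe has weight at least $e^{t\eta\varepsilon}$ after $t$ rounds, whichever rows were drawn. Hence $\mathbf E\|p\|_1\le n|\mathcal F|e^{-t\eta\varepsilon}$. By Markov's inequality this also bounds the probability that the algorithm has not stopped. The expected number of rounds is thus $O(\ln(n|\mathcal F|)/(\eta\varepsilon))$. ∎

In particular, Algorithm 2 competes with the Euclidean margin under the best polynomially bounded rescaling of the features. The Las Vegas lower bound of [CHW12] does not apply, because $g$ depends only on columns that were read in full and no estimate of $\sigma$ is returned.

## 4 A Generic Reduction from Training to Prediction

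Now let the norm be arbitrary. A predictor returns only a sign and need not be unbiased. We first turn it into an estimator.

**Lemma 4.1.** Given $x\in\mathbb B$ and $\delta<1/4$, one can estimate $ax$ for any $a\in\mathbb B^*$ to within $4\delta$, with failure probability $\beta$, using $O(R(\delta)\log(1/\delta)\log(1/(\delta\beta)))$ reads. For $\delta\ge1/4$ no reads are needed.

*Proof.* For $\delta\ge1/4$, answer $0$. Otherwise we may assume $\|x\|=1$. Let $u$ be a norming functional of $x$. For $\theta\in[-1,1]$ the vector $(a-\theta u)/2$ lies in $\mathbb B^*$. A predictor run on it compares $ax$ with $\theta$, provided that $|ax-\theta|\ge2\delta$.

Amplify the predictor by majority vote, and bisect $[-1,1]$ until the interval has length at most $4\delta$. The value $ax$ stays within $2\delta$ of the current interval, so the final midpoint is accurate to $4\delta$. ∎

Suppose a deterministic online learner over $\mathbb B$ has regret at most $\varepsilon T$ against gains in $\mathbb B^*$, for every horizon $T\ge T_0$. Let $T$ be the least power of two that is at least $\max\{T_0,\varepsilon^{-2}\ln2n\}$. Put
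$$\eta=\frac{\ln2n}{\varepsilon T},\qquad L=1+\log_2T,\qquad \delta=\frac{\varepsilon}{4L\ln2n}.$$
The algorithm samples rows according to the exact weights
$$w_t(i)=\exp\Big(-\eta\sum_{t'<t}A_ix_{t'}\Big),$$
although it knows most of them only within a constant factor.

> **Algorithm 3: Training by Prediction**
>
> Repeat lines 1–4 for $t=1,\dots,T$.
>
> 1. Obtain $x_t$ from the learner.
> 2. Split $\{1,\dots,t-1\}$ into at most $L$ dyadic intervals. Use their stored estimates to form approximate weights $\tilde w_t(i)$.
> 3. Draw $i$ in proportion to $\tilde w_t$, read $A_i$, and accept with probability $\min\{1,w_t(i)/(e\tilde w_t(i))\}$. Repeat until a row is accepted, and give that row to the learner.
> 4. For each dyadic interval ending at $t$, of length $T/m$, let $\bar x_I$ be the average of its iterates. For every $i$, estimate $A_i\bar x_I$ to within $4m\delta$ by Lemma 4.1.
>
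> Return $\bar x=\frac1T\sum_tx_t$, and let $\hat\sigma$ be the smallest estimate of $A_i\bar x$, minus $\varepsilon$.

**Theorem 4.2 (Main Theorem).** For every norm on $\mathbb R^d$,
$$Q(n,\varepsilon)=\tilde O\big(nR^*(\tilde\varepsilon)+d^2/\varepsilon^2\big).$$
For absolute norms, $Q(n,\varepsilon)=\tilde O((n+d/\varepsilon^2)R^*(\tilde\varepsilon))$. Conversely, for every norm and $n\ge Cd$,
$$Q(n,\varepsilon)=\Omega\big(nR(2\varepsilon)\big).$$

*Proof.* The lower bound is Corollary 5.2. For the upper bound, give each of the at most $2nT$ estimates failure probability $1/(200nT)$. We analyze an ideal run in which any inaccurate estimate is replaced by the true value. It agrees with the actual run with probability at least $0.99$.

An interval of length $T/m$ contributes error at most $\eta(T/m)\cdot4m\delta=1/L$ to $\ln\tilde w_t(i)$. So $\tilde w_t(i)$ is within a factor $e$ of $w_t(i)$. Each trial in line 3 is therefore accepted with probability at least $e^{-2}$, and the accepted row has exactly the distribution $p_t=w_t/\|w_t\|_1$.

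The learner's guarantee gives $\mathbf E\sum_tp_t^\top Ax_t\ge T(\sigma-\varepsilon)$. Since $\eta\le\varepsilon$, Lemma A.1 gives
$$\sum_tp_t^\top Ax_t\le T\min_iA_i\bar x+\frac{\ln n}\eta+\eta T\le T\min_iA_i\bar x+2\varepsilon T .$$
Thus $\sigma-\min_iA_i\bar x$ has expectation at most $3\varepsilon$, and is at most $12\varepsilon$ with probability $3/4$. The final estimates have error at most $4\delta\le\varepsilon$, so the output is then a $14\varepsilon$-solution.

Stop the algorithm if line 3 reads more than $100e^2T$ rows in total. This has probability at most $0.01$, so the overall failure probability is below $1/3$. There are $m$ intervals of length $T/m$, so line 4 costs
$$n\sum_{m=1,2,4,\dots,T}\tilde O\big(mR(m\delta)\big)=\tilde O\big(nR^*(\delta)\big)$$
reads. The total is $\tilde O(nR^*(\delta)+dT)$.

It remains to choose the learner. By John's theorem, in suitable coordinates $\mathbb B$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. Projected gradient ascent [Zin03] then has regret at most $\sqrt{dT}$, so $T_0=d/\varepsilon^2$ suffices.

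For absolute norms, Lemmas 2.2 and 2.5 give $T_0=\tilde O(\kappa(c\varepsilon))$. By Lemma 5.3 this is $\tilde O(R(c\varepsilon)/\varepsilon^2)$. Rescaling $\varepsilon$ completes the proof. ∎

### 4.1 Symmetric Norms

For symmetric norms the gap between $R$ and $R^*$ causes no loss.

**Theorem 4.3.** For every symmetric norm and $n\ge Cd/\varepsilon^2$,
$$\Omega\big(n\,\Phi(2\varepsilon)\big)\ \le\ Q(n,\varepsilon)\ \le\ \tilde O\big(n\,\Phi(\tilde\varepsilon)\big).$$

*Proof.* The lower bound follows from Corollary 5.2 and Lemma 5.4.

For the upper bound, we first show that
$$R(9h\delta)=O(h^2\Phi(\delta)).\tag{7}$$
Given $x\in\mathbb B$, read in full each of its classes with $s\le\Phi(\delta)$. Estimate the contribution of every other class to $ax$ from $\lceil h\Phi(\delta)\rceil$ uniform samples.

Within a sampled class $s$, rank the entries of $a$ by decreasing magnitude, and recall that $|x(j)|\le1/\varphi(s)$. The ranks $r$ with $\varphi(r)<\delta\varphi(s)$ contribute at most $\delta$ to $\sum_j|a(j)x(j)|$. They cause expected absolute error at most $2\delta$. For the other ranks, one sample has second moment at most
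$$\sum_{r\le s:\ \varphi(r)\ge\delta\varphi(s)}\frac1r\cdot\frac sr\Big(\frac{\varphi(r)}{\varphi(s)}\Big)^2\le h\,\Phi(\delta)\,\delta^2 ,$$
by the definition of $\Phi$ and because $s>\Phi(\delta)$. After averaging, they cause expected absolute error at most $\delta$. The total expected error is at most $3h\delta$, and Markov's inequality gives (7).

Next we show that for every integer $m\ge1$ with $m\delta\le1$,
$$\Phi(\delta)\ge\min\{d,\ m\Phi(m\delta)\}.\tag{8}$$
Let $(r,s)$ attain $\Phi(m\delta)$, and put $s'=\min\{d,ms\}$. Since $\varphi(s')\le(s'/s)\varphi(s)$, the pair $(r,s')$ is admissible for $\delta$, and
$$\frac{s'}r\Big(\frac{\varphi(r)}{\delta\varphi(s')}\Big)^2\ge m\cdot\frac sr\Big(\frac{\varphi(r)}{m\delta\varphi(s)}\Big)^2 .$$
This proves (8).

Choose $\delta$ so that $9h\delta$ is the accuracy required by Theorem 4.2. If $\Phi(\delta)=d$, read the whole matrix. Otherwise (7) and (8) give $R^*(9h\delta)=O(h^2\Phi(\delta))$, and Theorem 4.2 applies. ∎

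### 4.2 Majority Votes

If the output may be a vote of a few hyperplanes, then $R$ itself is the answer for every norm, and the accuracy changes only by a constant factor.

Call an algorithm an *$\varepsilon$-trainer* for a class $\mathcal G$ of odd functions if, on every input and with probability $2/3$, it does one of the following:

- it outputs $g\in\mathcal G$ with $g(A_i)>0$ for all $i$;
- it correctly declares that $\sigma<\varepsilon$.

**Theorem 4.4.** Let $k=1+\lfloor\log_2n\rfloor$, and let $\mathcal G$ consist of the functions $a\mapsto\sum_{t\le k}\operatorname{sign}(ax_t)$. For every norm there is an $\varepsilon$-trainer for $\mathcal G$ that makes $\tilde O(nR(\varepsilon/4)+d^2)$ reads. If $n\ge Cd^2$, every $\varepsilon$-trainer for $\mathcal G$ makes $\Omega(nR(\varepsilon))$ reads.

*Proof.* Start with unit weights on the rows, and perform $k$ rounds. In each round, sample $O(d+\log k)$ rows by weight and read them. If their margin is below $\varepsilon$, declare that $\sigma<\varepsilon$. Otherwise choose a unit vector $x_t$ with margin at least $\varepsilon$ on the sample. By Lemma A.3 applied to affine halfspaces, with probability $1-1/(10k)$ the rows with $A_ix_t<\varepsilon$ have at most $1/15$ of the weight.

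Let $u$ be a norming functional of $x_t$. Test each row by running an amplified predictor on $(A_i-\varepsilon u/2)/2$, using $O(R(\varepsilon/4)\log n)$ reads. With probability $9/10$, in all rounds, every row with $A_ix_t\ge\varepsilon$ passes and every row with $A_ix_t\le0$ fails. Multiply the weight of each failing row by $16$.

The total weight at most doubles in each round. A row that fails $m$ times therefore satisfies $16^m\le n2^k$, so $m<k/2$. Hence the vote is positive on every row.

By Sauer's lemma, the sets $\{g>0\}$ with $g\in\mathcal G$ have VC dimension $O(dk\log 2k)$. The lower bound now follows from Theorem 5.1. ∎

## 5 Lower Bounds

The bounds in this section count reads, so they also bound running time.

### 5.1 Classification

**Theorem 5.1 (Meta-theorem).** There is a universal constant $C_0$ with the following property. Let $\mathcal G$ be a class of odd functions whose sets $\{g>0\}$ have VC dimension at most $v$, where $v\ge1$ and $n\ge C_0v$. For every norm, every $\varepsilon$-trainer for $\mathcal G$ makes $\Omega(nR(\varepsilon))$ reads.

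**Intuition.** Draw all rows from a distribution that is hard to tell from its reflection, and secretly reflect one row. A fast algorithm will not notice the change. It might still classify that row correctly, by fitting its output to the entries it has read. But it does not know which row was reflected, so it would have to do this for most rows at once. Uniform convergence rules that out, even though the entries were chosen adaptively.

*Proof.* We may assume $R(\varepsilon)\ge1$. Call a sample *representative* for a distribution if every set $\{g>0\}$ has empirical frequency within $1/20$ of its probability. By Lemma A.3,, if $C_0$ is large, an independent sample of size at least $n/2$ fails to be representative with probability at most $e^{-c_1n}$, where $c_1>0$ is universal.

Fix a constant $0<\alpha\le1/100$ with $\alpha\ln(e/\alpha)+\alpha\le c_1/2$, and put $\gamma=\alpha^3/3$. Take $C_0$ large enough that also $e^{-c_1n/2}\le1/100$.

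*A hard distribution.* By the definition of $R$, there are $x\in\mathbb B$ and a finite set $\mathcal A\subseteq\{a\in\mathbb B^*:ax\ge\varepsilon\}$ such that distinguishing $\mathcal A$ from $-\mathcal A$ takes $R(\varepsilon)$ reads. Let $N=\lceil3/\gamma^2\rceil$, and let $q\ge0$ be the largest integer with $2Nq<R(\varepsilon)$.

There is a distribution $\nu_+$ on $\mathcal A$, with reflection $\nu_-$, such that every $\{0,1\}$-valued decision tree $\chi$ of depth at most $q$ satisfies
$$\mathbf E_{\nu_+}\chi-\mathbf E_{\nu_-}\chi\le\gamma.\tag{9}$$
Otherwise the minimax theorem gives a random tree with $\mathbf E[\chi(a)-\chi(-a)]>\gamma$ for all $a\in\mathcal A$. By Chebyshev's inequality, the sign of the sum of $N$ independent copies of $\chi(a)-\chi(-a)$ would then be a predictor making only $2Nq$ reads.

Suppose a trainer makes at most $\gamma n(q+1)$ reads. Since $q+1\ge R(\varepsilon)/(2N)$, it suffices to reach a contradiction. Let $\mathbf P$ denote the experiment in which it runs on independent rows from $\nu_+$.

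For fixed coins, the inputs consistent with a transcript form a product $C_1\times\dots\times C_n$. Call row $i$ *exposed* if
$$\nu_+(C_i)>(1+\alpha)\nu_-(C_i),$$
and let $X$ be the set of exposed rows.

*Few rows are exposed.* Fix the coins and all rows except row $i$. The trainer becomes a decision tree on that row. Let $\chi$ indicate that it halts within $q$ reads of the row and leaves the row exposed. Then $\mathbf E_{\nu_-}\chi\le\mathbf E_{\nu_+}\chi/(1+\alpha)$, so (9) gives $\mathbf E_{\nu_+}\chi\le2\gamma/\alpha$.

At most $\gamma n$ rows receive more than $q$ reads. Hence $\mathbf E|X|\le3\gamma n/\alpha=\alpha^2n$, and
$$\mathbf P[\,|X|>\alpha n\,]\le\alpha .$$

*Resampling the other rows.* After the run, draw $\tilde A_i\sim\nu_-(\cdot\mid C_i)$ independently for each $i\notin X$.

Fix a set $X_0$ of size at most $\alpha n$. Compare $\mathbf P$ with the experiment in which the input rows in $X_0$ come from $\nu_+$ and the others from $\nu_-$. A transcript with $X=X_0$ is at most $(1+\alpha)^n$ times as likely under $\mathbf P$ as in the second experiment. Given that transcript, the rows $\tilde A_i$ have the same law as the actual rows outside $X_0$ in the second experiment. Therefore
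$$\mathbf P\big[X=X_0\text{ and }(-\tilde A_i)_{i\notin X}\text{ is not representative for }\nu_+\big]\le(1+\alpha)^ne^{-c_1n}.$$
There are at most $(e/\alpha)^{\alpha n}$ choices of $X_0$, so these probabilities sum to at most $e^{-c_1n/2}$.

*The contradiction.* Under $\mathbf P$ the margin is at least $\varepsilon$, so a correct trainer must output a classifier. With probability at least $2/3-3/100>0.6$, all of the following hold:

- it outputs $g$ with $g(A_i)>0$ for all $i$;
- $|X|\le\alpha n$;
- both $(A_i)_{i\le n}$ and $(-\tilde A_i)_{i\notin X}$ are representative for $\nu_+$.

In that case $g(-\tilde A_i)>0$, and so $g(\tilde A_i)<0$, for at least $0.9(1-\alpha)n$ indices $i\notin X$. Some fixed $i$ therefore satisfies
$$\mathbf P\big[\text{some }g\text{ is output},\ i\notin X,\ g(\tilde A_i)<0\big]\ge0.54(1-\alpha).$$
Now draw only this row from $\nu_-$, and the others from $\nu_+$. Each transcript with $i\notin X$ loses at most a factor $1+\alpha$ in probability, and given the transcript, $A_i$ has the law of $\tilde A_i$. So the trainer outputs a classifier that errs on row $i$ with probability at least $0.54(1-\alpha)/(1+\alpha)>1/3$. ∎

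**Corollary 5.2.** For every norm and $n\ge C_0d$, we have $Q(n,\varepsilon)=\Omega(nR(2\varepsilon))$.

*Proof.* Given an $\varepsilon$-solution, output $x$ if $\hat\sigma>0$, and otherwise declare that $\sigma<2\varepsilon$. This is a $2\varepsilon$-trainer for linear functions, whose halfspaces have VC dimension $d$. ∎

### 5.2 Prediction

**Lemma 5.3.** Suppose $x\in\mathbb B$, and $a_1,\dots,a_m\in\mathbb B^*$ have disjoint supports and satisfy $a_lx\ge\varepsilon$. Then $R(\varepsilon)\ge m/3$. In particular, every absolute norm has $R(\varepsilon)\ge D(\varepsilon)/3$.

*Proof.* Choose the input uniformly from the vectors $\pm a_l$, and fix the coins of a predictor making $q$ reads. While it receives only zeros, it touches at most $q$ supports. For every other $l$ it gives the same answer on $a_l$ and $-a_l$. Its success probability is thus at most $1/2+q/(2m)$. For absolute norms, use norming functionals of $D(\varepsilon)$ disjoint pieces. ∎

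As an example, consider the trace norm on $m\times m$ matrices, so that $d=m^2$. Let $x$ have all entries $1/m$, and let the $a_l$ be the cyclic shift matrices. The lemma gives $R(1)\ge\sqrt d/3$. Yet $\operatorname{fat}(\varepsilon)=O(\varepsilon^{-2}\log 2d)$ by the matrix Rademacher inequality [Tro12]. So for this norm few examples suffice for learning, but training needs $\Omega(n\sqrt d)$ reads when $n\ge C_0d$.

**Lemma 5.4.** Every symmetric norm has $R(\varepsilon)=\Omega(\Phi(\varepsilon))$.

*Proof.* Let $(r,s)$ attain $\Phi(\varepsilon)$. Put $\tau=\varphi(r)/\varphi(s)\ge\varepsilon$ and $M=\min\{r,(\tau/\varepsilon)^2\}$, so that $\Phi(\varepsilon)=Ms/r$. Let $x$ equal $1/\varphi(s)$ on the first $s$ coordinates and zero elsewhere. If $M\le10^4$, the claim follows from Lemma 5.3, because $D(\varepsilon)\ge\lfloor s/r\rfloor$.

Otherwise put $\theta=50/\sqrt M<1/2$ and $p=r/(2s)$. Let $z(1),\dots,z(s)$ be independent, taking the values $\pm1$ with probabilities $p(1\pm\theta)/2$ and the value $0$ otherwise. Let $a=z\,\varphi(r)/r$, padded with zeros.

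By Chebyshev's inequality, except with probability $2/r+8/(\theta^2r)<0.01$, the vector $z$ has at most $r$ nonzero entries and its sum is at least $\theta r/4$. Then $a\in\mathbb B^*$ by Lemma A.4, and $ax\ge\tau\theta/4\ge\varepsilon$.

The transcripts of a predictor on $a$ and on $-a$ therefore have total variation distance at least $0.3$. Each new entry read adds $p\theta\ln\frac{1+\theta}{1-\theta}\le3p\theta^2$ to their relative entropy. By Pinsker's inequality, the predictor makes $\Omega(1/(p\theta^2))=\Omega(Ms/r)$ reads. ∎

### 5.3 Unknown Norms

Algorithm 2 cannot be modified to return a hyperplane, even if errors are allowed.

**Theorem 5.5.** Let $n,d\ge18$. Suppose the input is promised to have margin $1$ in some unknown weighted $\ell_1$ norm with weights in $[1,n]$. Any algorithm that finds $x$ with $A_ix>0$ for all $i$, with probability $2/3$, makes at least $nd/6$ reads.

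*Proof.* Start from the all-ones matrix. In each column, independently replace one uniformly random entry, its *needle*, by $1-n$. The resulting matrix $A'$ has zero column sums, so every $x$ has $A'_ix\le0$ for some $i$.

Form $A$ by resetting the needle of a uniformly random column $j^*$ to $1$. Then $A$ satisfies the promise for the norm $|x(j^*)|+n\sum_{j\ne j^*}|x(j)|$, with optimal classifier $\mathbf e_{j^*}$.

Fix the coins of an algorithm making $q$ reads, and run it on $A'$. Its output fails on some row $i$. The algorithm can succeed on $A$ only if the needle of $j^*$ was read in this run or lies in row $i$.

Fix all needles but one. If the algorithm would try $u$ positions in the remaining column before giving up, it finds that needle with probability $u/n$, and makes at least $u/2$ reads there in expectation. So it finds at most $2q/n$ needles in expectation.

By a second-moment bound, the largest number of needles in one row has expectation at most $\sqrt{d+d^2/n}\le d/3$. The success probability is therefore at most $2q/(nd)+1/3$. ∎

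## 6 Concluding Remarks

Given enough examples, finding a classifier costs about as many reads as checking one. For majority votes this holds up to logarithmic factors in every norm.

For a single hyperplane, two gaps remain. Theorems 4.2 and 4.3 change the accuracy by a polylogarithmic factor. Also, for norms that are not symmetric, $R^*$ may exceed $R$ by a factor of up to $1/\varepsilon$, and we do not know when this loss is necessary.

Our bounds for hyperplanes in general norms concern reads rather than computation. Theorem 2.7 is efficient for all symmetric norms, but its parameter $\kappa$ can exceed the optimal $\Phi$. It would be interesting to attain $\Phi$ in running time as well.

## A Main Tools

The facts in this appendix are standard.

### A.1 Online learning

**Lemma A.1.** Let $\mathcal C$ be a nonempty closed convex set of distributions on $N$ points, and let $\Pi$ be as in §2.1. Let $\mu_1=\Pi(\mathbf 1)$ and $\mu_{t+1}=\Pi(\mu_te^{z_t})$, with $z_t\in[-1,1]^N$. Then every $\mu\in\mathcal C$ satisfies
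$$\sum_t(\mu-\mu_t)^\top z_t\le\ln N+\sum_t\mu_t^\top z_t^2 .$$

*Proof.* Projecting a distribution onto $\mathcal C$ does not increase $\mathrm{KL}(\mu\|\cdot)$ for $\mu\in\mathcal C$ [Csi75]. Hence $\mathrm{KL}(\mu\|\mu_1)\le\ln N$, and
$$\mathrm{KL}(\mu\|\mu_{t+1})\le\mathrm{KL}(\mu\|\mu_t)-\mu^\top z_t+\ln(\mu_t^\top e^{z_t}).$$
Use $e^z\le1+z+z^2$ for $|z|\le1$, and sum over $t$. ∎

### A.2 Concentration

**Lemma A.2.** For each $i\in[n]$, let $\xi_1(i),\dots,\xi_T(i)$ be martingale differences with $|\xi_t(i)|\le2$ and conditional variance at most $s$. Then
$$\mathbf E\max_i\Big|\sum_t\xi_t(i)\Big|\le2\ln2n+Ts/2 .$$

*Proof.* The same bound on $e^z$ gives $\mathbf E\exp(\pm\frac12\sum_t\xi_t(i))\le e^{Ts/4}$. Sum over $i$ and both signs, and apply Jensen's inequality. ∎

**Lemma A.3** ([VC71], with Sauer's lemma). Consider a class of sets of VC dimension at most $v$, and an independent sample of size $N\ge v\ge1$. The probability that the empirical frequency of some set differs from its probability by more than $\zeta$ is at most $8(eN/v)^ve^{-N\zeta^2/32}$.

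### A.3 Symmetric norms

**Lemma A.4.** For a symmetric norm and $1\le r\le s\le d$:

1. The $r$ largest magnitudes of any $x\in\mathbb B$ have average at most $1/\varphi(r)$.
2. The $r$ largest magnitudes of any $a\in\mathbb B^*$ have sum at most $\varphi(r)$.
3. A vector with at most $r$ nonzero entries, each of magnitude at most $\varphi(r)/r$, lies in $\mathbb B^*$.
4. $\varphi(s)\le(s/r)\varphi(r)$.

*Proof.* For 1, restrict $|x|$ to those $r$ coordinates and average over their permutations, which does not increase the norm. For 2, apply $a$ to the vector of its signs on those coordinates. Item 3 follows from 1. For 4, the indicator of an $s$-set is $s/r$ times the average of the indicators of its $r$-subsets. ∎
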